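# An Exact Graphical Criterion for Outcome-oriented Root Causes under Hidden Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

When an outcome turns anomalous, the variables worth repairing are its **intervened ancestors**. Cross regression was recently proposed to find them in linear causal models. Its identifiability theorem takes the ancestors as given, excludes hidden confounders, and uses the same noise realizations in the normal and abnormal data. We remove all three requirements and determine exactly what remains identifiable. The model may contain any number of hidden confounders and any mixture of Gaussian and non-Gaussian noise. For almost all parameters, the intervened variables are always identified. An intervened ancestor is identified if and only if it meets a graphical criterion, which can be checked in polynomial time. A regression method attains this limit without knowing the graph. When the criterion fails, we construct a second system with the same two distributions and no additional interventions, in which the variable does not affect the outcome. The criterion shows that hidden confounding can only enlarge the identifiable set.

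## 1 Introduction

Root-Cause Analysis (RCA) compares normal and abnormal data to locate the mechanisms that have changed. Discovery-based methods learn part of the causal graph (Ikram et al., 2022), counterfactual methods attribute an outlier within a given model (Budhathoki et al., 2022), and statistical methods look for shifts in precision matrices or scores (Varici et al., 2021; Chen et al., 2023).

Anonymous (n.d.) posed **Outcome-Oriented RCA (OORCA)**: without the graph, find only those intervened variables that are ancestors of an outcome $Y$. Their method, CRRC, first applies ancestor regression (Schultheiss & Bühlmann, 2023). It then replaces one normal column by its abnormal counterpart and compares regression coefficients. Their Theorem 1 asserts that this comparison identifies the root causes. Hidden confounders are left as future work, for which they expect instruments to be needed.

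However, ancestor regression has no power under Gaussian noise, and column replacement is uninformative when the two samples are independent. Under hidden confounding, existing methods generally return supersets or families of candidate targets (Varici et al., 2022; Yang et al., 2024; Rahman et al., 2026). To our knowledge, no necessary and sufficient condition for OORCA under hidden confounding is known.

We give such a condition, using no instrument beyond the two datasets. Our contributions are as follows:

- We prove an **exact graphical criterion** for the identifiability of an outcome-oriented root cause. It covers every graph, every pattern of hidden confounders, and all source distributions with finite variance (Theorem 1).
- We settle the unconfounded model of CRRC. A root cause is unidentifiable exactly when it and all its children among the ancestors of $Y$ are intervened and have Gaussian noise (Corollary 1).
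- We propose **Minimum-Rank Cross Regression (MRCR)**, which returns exactly the identifiable root causes. It is consistent, and it takes polynomial time for a bounded number of interventions (Theorems 2 and 3).

## 2 Problem Definition

**Notations.** Let $Z=(X_1,\dots,X_p,Y)$ be indexed by the $d=p+1$ nodes $V$ of a directed acyclic graph (DAG) $\mathcal G$. We write $Ch(S)$ for the children of a set $S$, and $An(S)$ for its ancestors, including $S$. A set is *ancestral* if $An(S)=S$. An order of $V$ is *causal* if parents precede children. Given an order $\pi$, a matrix is *$\pi$-triangular* if its diagonal is positive and its $(i,j)$ entry vanishes whenever $j$ comes after $i$.

**Data Generation Process.** The normal system is

$$Z=b+GZ+Q\odot\Phi,\qquad \Phi=\Lambda\xi, \tag{1}$$

where $G$ holds the edge weights and the scales $Q_j$ are positive. The $m$ *sources* $\xi_u$ are independent, centered and of unit variance, with otherwise arbitrary laws. Each node has one *private* source, with loading 1. Every other source is *hidden* and *feeds* a fixed set of at least two nodes, with free loadings.

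**Anomalies Modeling.** A set $T\subseteq V\setminus\{Y\}$ of $s$ *targets* is intervened on, giving

$$\tilde Z=\tilde b+\tilde G\tilde Z+\tilde Q\odot\tilde\Phi,\qquad \tilde\Phi=\Lambda\tilde\xi,\qquad \tilde\xi\overset{d}{=}\xi. \tag{2}$$

Each target receives a new scale, and an arbitrary fixed set of edges into $T$ receives new weights. The other equations are unchanged. Only the separate laws of $Z$ and $\tilde Z$ are available. We treat two settings together:

- **(S)** The hidden sources are arbitrary, and each target also receives a new intercept.
- **(C)** There are no hidden sources, and $b=\tilde b=0$. This is the model of CRRC.

A *diagram* consists of $\mathcal G$, the sources with their laws and the nodes they feed, the targets, and the reweighted edges. Its free coefficients form a vector $\theta$ in an open convex set $\Theta$, restricted only by positivity of the scales. "Almost every" refers to Lebesgue measure on $\Theta$. The diagram is unknown to the method.

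**Definition 1** (Explanation). *An explanation is a pair of linear systems as in (1) and (2), on any common DAG, that generates the laws of $Z$ and $\tilde Z$. The two systems share one centered noise law, whose dependence is unrestricted. Its targets are the nodes whose equations differ. It is minimal if no explanation has fewer targets.*

**Definition 2** (Identifiable Root Cause). *The outcome-oriented root causes are $X^{RC}=T\cap An(Y)$. A node is an identifiable root cause if it is an intervened ancestor of $Y$ in every minimal explanation.*

**Distinction from the Previous Setup.** CRRC assumes that an intervention on a node changes the contribution of every ancestor's noise to that node. We keep only the change of the node's own scale, so interventions that leave all edge weights intact are covered.

**Remark 1.** Some form of parsimony is unavoidable. For Gaussian data every order yields an explanation, including orders that begin with $Y$. Minimality is the only parsimony we impose: rival explanations need not be sparse, faithful or unconfounded. Prior knowledge of such properties can identify more.

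## 3 Our Method: Minimum-Rank Cross Regression

### 3.1 Pre-step: Standardizing Regression Residuals

Fix an order $\pi$. Regress each variable on its predecessors and standardize the residual. This gives

$$\varepsilon^\pi=L_\pi^{-1}(Z-\mathbb EZ),\qquad \tilde\varepsilon^\pi=\tilde L_\pi^{-1}(\tilde Z-\mathbb E\tilde Z),$$

where $L_\pi$ and $\tilde L_\pi$ are the $\pi$-triangular Cholesky factors of the two covariance matrices. We call $\pi$ *compatible* if $\varepsilon^\pi\overset d=\tilde\varepsilon^\pi$.

### 3.2 Cross-Regressing Unpaired Data

**Flaw of Column Replacement.** If the samples are independent, the substituted column is independent of everything else. Its population coefficient is then zero under every intervention.

Even with shared noise, Theorem 1 of Anonymous (n.d.) fails as stated. Take $X_1\to X_2\to X_3\to Y$ with unit weights and scales, and intervene by

$$\tilde X_3=3X_2+2\Phi_3=X_2+2X_3.$$

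The noise contributions to $X_3$ change from $(1,1,1)$ to $(3,3,2)$, so their assumption holds. The substitution preserves the span of the regressors and does not involve $X_1$, so the coefficient of $X_1$ is unchanged. Their criterion requires a change at every ancestor, and therefore rejects the root cause $X_3$.

**Our Solution.** If the standardized residuals were shared, regressing $\tilde Z$ on $Z$ would give the matrix $M_\pi=\tilde L_\pi L_\pi^{-1}$. This *cross-regression matrix* can be computed without pairing. Put

$$\delta=\mathbb E\tilde Z-\mathbb EZ,\qquad \Delta_\pi=[\,\tilde L_\pi-L_\pi,\ \delta\,],\qquad T_\pi=\{j:(M_\pi)_{jj}\ne1\}.$$

For a prefix $S$ of $\pi$, let $r(S)$ be the rank of the rows $S$ of $\Delta_\pi$. It depends only on the ordered prefix. Write $r(\pi)=\operatorname{rank}\Delta_\pi=\operatorname{rank}[M_\pi-I,\delta]$.

1. **Regression.** Find the compatible orders.
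2. **Comparison.** Keep those of smallest rank $r(\pi)$, and call them *optimal*.
3. **Selection.** Report $k$ if, in every optimal order $\pi$, it belongs to $T_\pi$ and precedes $Y$.

### 3.3 Algorithm Details

Algorithm 1 avoids enumerating all orders. The *graph of* a matrix $M$ has an edge $j\to i$ for each nonzero off-diagonal entry $M_{ij}$.

> **Algorithm 1** (MRCR).
> 1. For $j=0,1,\dots$, perform the following run for every list $\tau$ of $j$ distinct nodes. Start from the empty prefix $S$. If an unplaced node outside $\tau$ can be appended without raising $r(S)$, append it. Otherwise append the next member of $\tau$. The run succeeds if it places all nodes.
> 2. Stop at the first $j$ with a successful run, and keep the compatible orders obtained.
> 3. Return each listed node that has a directed path to $Y$ in the graph of every kept $M_\pi$.

## 4 Theory: MRCR Finds Exactly the Identifiable Root Causes

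We first connect orders with explanations. All proofs are in Appendix A.

**Proposition 1.** *If an explanation with targets $T'$ has causal order $\pi$, then $\pi$ is compatible, $T_\pi$ is its set of rescaled nodes, and $|T_\pi|\le r(\pi)\le|T'|$. Conversely, every compatible order with $r(\pi)=|T_\pi|$ is a causal order of an explanation with targets $T_\pi$.*

This already repairs the theorem of CRRC. If the ancestors are given, a node was rescaled exactly when its residual variance given its proper ancestors has changed. This holds for every noise law and without pairing. The remaining question is which ancestral relations the data determine.

Call two nodes *linked* if they share a source. The *districts* of a set $H$ are the connected components of this relation within $H$ (Tian & Pearl, 2002). Fix $K\subseteq T$, and let $D(H)$ be the union of the districts of $H$ that meet $K\cup Ch(K)$.

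**Definition 3** (Removable Set). *An ancestral set $H$ is sealed if*

*(1) every child of $K$ in $H$ is a target, and*

*(2) every source that feeds $D(H)$ is Gaussian and feeds no non-target outside $H$.*

*The set $K$ is removable if $\mathcal G$ has a causal order all of whose prefixes, up to and including the one ending at $Y$, are sealed.*

**Theorem 1** (Exact Identifiability). *For every diagram in setting (S) or (C), and almost every $\theta$, the following hold.*

*(a) The targets of every explanation include $T$. Hence every minimal explanation has target set $T$.*

*(b) For each $K\subseteq T$, some minimal explanation has no member of $K$ among the ancestors of $Y$ if and only if $K$ is removable.*

*(c) The identifiable root causes, and the output of MRCR, are both equal to*

$$\{k\in T:\ \{k\}\text{ is not removable}\}\subseteq X^{RC}.$$

*Moreover, if $K$ is removable, then for every $\theta$ there is an explanation with targets contained in $T$ in which no member of $K$ is an ancestor of $Y$.*

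Informally, moving $K$ behind $Y$ requires rotating Gaussian residuals in the districts around $K$. A non-Gaussian source, or a later unchanged equation whose noise is correlated with those residuals, exposes the rotation.

**Corollary 1.** *Let $k\in X^{RC}$ and $F=\{k\}\cup(Ch(k)\cap An(Y))$. For almost every $\theta$:*

*(i) Without hidden sources, $k$ is unidentifiable if and only if all nodes of $F$ are targets with Gaussian noise.*

*(ii) With any hidden sources, $k$ is identifiable if $F$ contains a non-target, is fed by a non-Gaussian source, or meets the district of $Y$ in $An(Y)$.*

*(iii) Adding hidden sources to a diagram in setting (S) never shrinks the identifiable set.*

Thus all of $X^{RC}$ is recovered if no edge joins two targets, or if the root causes have non-Gaussian private noise, or if one hidden source feeds every node. The first and last cases include fully Gaussian systems.

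**Remark 2.** Without the compatibility check, MRCR uses only means and covariances. Since every order is compatible for Gaussian data, it then returns the set in (c) for the diagram with all sources declared Gaussian. This guarantee holds for any shared noise law with covariance $\Lambda\Lambda^\top$, including laws produced by nonlinear confounding.

### 4.1 Asymptotic Analysis

Given $n$ i.i.d. observations from each regime, use sample means and covariances. Measure compatibility by the $L^2(e^{-|t|^2}dt)$ distance between the empirical characteristic functions of the two residual vectors. Treat this distance, a singular value, or an entry of $M_\pi$ as zero when its estimate is at most $n^{-1/4}$ in absolute value.

**Theorem 2** (Consistency). *If the sources have finite fourth moments, then for almost every $\theta$, Algorithm 1 returns the set in Theorem 1(c) with probability tending to one.*

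### 4.2 Computational Complexity Analysis

Removability can be decided without searching over causal orders.

> **Algorithm 2** (Removability).
> 1. Set $H=An(Y)$. While some non-target $i\notin H$ is linked to $D(H)$, add $An(i)$ to $H$.
> 2. If $H$ is not sealed, answer no.
> 3. Repeatedly delete a node that has no child in $H$ and is either a target or outside the current $D(H)$. Answer yes exactly when $H$ becomes empty.

**Theorem 3** (Complexity). *For almost every $\theta$, Algorithm 1 computes the output of MRCR with $d^{s+O(1)}$ arithmetic operations and at most $s!$ compatibility checks. Algorithm 2 decides removability with $O(d)$ district computations.*

## 5 Case Studies

We illustrate the criterion with exact examples; we report no numerical experiments.

**A Single Chain.** Let $X_1\to X_2\to Y$ and $T=\{1,2\}$, in setting (S). The root cause $X_2$ is always identifiable. Sources are Gaussian unless stated otherwise.

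| Addition to the diagram | Is $X_1$ identifiable? |
|---|---|
| None | No |
| Non-Gaussian private noise at $X_1$ or $X_2$ | Yes |
| A hidden source feeding $X_2$ and $Y$ | Yes |
| A non-target $X_3$ sharing a hidden source with $X_2$ | No |
| The same $X_3$, with an edge $X_1\to X_3$ | Yes |

In the last row the deciding variable is not an ancestor of $Y$. Discarding non-ancestors in a pre-step can therefore lose identifiable root causes.

**Joint Evidence.** Take $1\to3\to5\to Y$ and $2\to4\to6\to Y$, with $T=\{1,2,3,4\}$ and all sources Gaussian. Let hidden sources feed $\{3,6\}$ and $\{4,5\}$. The order $2,4,6,1,3,5,Y$ shows that $\{1\}$ is removable, and $\{2\}$ is removable by symmetry. The set $\{1,2\}$ is not, because the prefix ending at the earlier of 3 and 4 is never sealed. The data show that one of the two nodes is a root cause without showing which.

**Role of the Assumptions.** Return to the single chain with unit coefficients.

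- Suppose $Q_1$ doubles, while $X_2$ changes only its edge weight, to $w$. Then $X_2-(2w-1)X_1$ equals $\Phi_2+(2-2w)\Phi_1$ in both regimes, so $X_2$ need not be a target. The change of scale cannot be dropped.
- Suppose only $Q_1$ doubles. The law of $(X_1-X_2,\,Y-X_2)$ is unchanged. If an intervention could also alter the dependence between noise terms, then $X_1\leftarrow X_2\to Y$ with the single target $X_2$ would fit. The shared noise law cannot be dropped either.

## 6 Related Work

**Intervention Targets.** Without confounders, targets can be learned by invariance tests (Squires et al., 2020; Varici et al., 2021). With confounders, Varici et al. (2022) and Yang et al. (2024) recover supersets, and Rahman et al. (2026) describe the admissible target sets given graphical knowledge. These works allow interventions that (2) excludes. Keeping the intervention model of CRRC is what makes exact recovery possible here.

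**Ancestor Discovery.** Schultheiss & Bühlmann (2023, Proposition 1) show that ancestor regression misses a Gaussian node whose children toward $Y$ are Gaussian. By Corollary 1, such a root cause is lost only if all those children are also intervened on. The closest exact result we know is that of Hoyer et al. (2008), for mixed Gaussian and non-Gaussian noise in one environment without confounders. Salehkaleybar et al. (2020) allow confounders but require non-Gaussian sources. Montagna & Locatello (2026) allow nonlinear mechanisms, with three environments and no confounders.

**Borrowed Tools.** Minimality is the sparse mechanism shift principle (Perry et al., 2022). Cholesky factors are searched over orders by Raskutti & Uhler (2018) and, for RCA, by Li et al. (2024). Wang et al. (2018) compare residual variances across regimes. De Lara & Ganassali (2025) interpret triangular maps such as $M_\pi$ as counterfactuals, and Torgovitsky (2015) exploits an invariant joint noise law under confounding when the order is known. Our construction uses Givens rotations, which Ghassami et al. (2020) used to study equivalent Gaussian models.

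## 7 Conclusion

We have characterized the outcome-oriented root causes that two unpaired datasets identify in a linear system, and given a method that finds them. The result does not cover nonlinear mechanisms. It also leaves open the exact criterion for confounded systems in which no intercept changes. There, Theorem 1(a) and the construction for removable sets still hold, since their proofs do not use the intercepts, so MRCR still reports only true root causes.

## Appendix A: Theoretical Proofs

Write $A=\operatorname{diag}(Q)^{-1}(I-G)$, so that $\Phi=A(Z-\mathbb EZ)$, and define $\tilde A$ likewise. An explanation with causal order $\pi$ amounts to a pair of $\pi$-triangular matrices with

$$A'(Z-\mathbb EZ)\overset d=\tilde A'(\tilde Z-\mathbb E\tilde Z).$$

A node is a non-target exactly when its two rows agree and are orthogonal to $\delta$. Let $N$ be the span of the non-target rows of the true $A$, so that $\dim N=d-s$. We drop the subscript $\pi$ when it is fixed.

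### A.1 Proof of Proposition 1

Both $A'L$ and $\tilde A'\tilde L$ are $\pi$-triangular factors of the noise covariance, so they are equal. Hence $\varepsilon$ and $\tilde\varepsilon$ are the same linear function of the respective noise vectors, and $\pi$ is compatible. Comparing diagonals gives $M_{jj}=\tilde Q'_j/Q'_j$. The non-target rows are independent left null vectors of $\Delta$, so $r(\pi)\le|T'|$. The rows $T_\pi$ of $\Delta$ are independent by triangularity, so $r(\pi)\ge|T_\pi|$.

Conversely, suppose $r(\pi)=|T_\pi|$. Each row $i\notin T_\pi$ of $\Delta$ is a combination of the rows $T_\pi$. No row later than $i$ occurs, since the diagonal entry of the latest one could not cancel. This gives a left null vector $a_i$, supported on $i$ and its predecessors, with $i$-th entry 1.

Use $a_i$ as row $i$ of both $A'$ and $\tilde A'$. For the rows in $T_\pi$, use those of $L^{-1}$ and $\tilde L^{-1}$. Then $A'L=\tilde A'\tilde L$, and compatibility makes the two noise laws equal. ∎

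### A.2 Consequences of Genericity

The Cholesky factors are real-analytic on $\Theta$. An analytic equation holds either on all of $\Theta$ or only on a null set. We use finitely many such equations and discard the corresponding null sets. Thus **any of these equations that holds at $\theta$ holds identically**.

Call a variable *pinned* if it is a non-target noise $\Phi_i$ or a non-Gaussian source. Let $v(x\mid S)$ be the residual variance of the least-squares regression of $x$ on $Z_S$. Call $S$ *stable* if, for every pinned $x$, the function $v(x\mid S)$ of the normal parameters does not depend on the target scales $Q_T$. Stability is a property of the diagram.

**Lemma 1.** *For almost every $\theta$ and every order $\pi$:*

*(i) $T\subseteq T_\pi$.*

*(ii) If a prefix $S$ has $r(S)=|S\cap T|$, then every left null vector of $\Delta_\pi$ supported on $S$ lies in $N$.*

*(iii) If $\pi$ is compatible and $r(\pi)=s$, then every prefix of $\pi$ is stable.*

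*Proof.* (i) For $k\in T$, the equation $L_{kk}=\tilde L_{kk}$ fails when all edge weights and hidden loadings vanish and $\tilde Q_k\ne Q_k$. Hence it fails almost everywhere.

(ii) The null vectors in question form a space of dimension $|S\setminus T|$.

In setting (S), let $J$ be the space of left null vectors of $\tilde L-L$ supported on $S$. By (i), $\dim J\le|S\setminus T|$. So the two spaces coincide and $J\perp\delta$. The space $J$ does not depend on $\tilde b_T$, and $\tilde b_T\mapsto\delta$ is an affine bijection onto $N^\perp$. If $J\not\subseteq N$, the condition $J\perp\delta$ confines $\tilde b_T$ to a hyperplane. By Fubini's theorem this happens only on a null set.

In setting (C), the rank condition and (i) force $L_{ii}=\tilde L_{ii}$ for each $i\in S\setminus T$. This equation then holds identically. Taking $\tilde G=G$ shows that $L_{ii}$ does not depend on $Q_T$. Now

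$$L_{ii}^2=\min_c\ \sum_j\big(c^\top(I-G)^{-1}\big)_j^2\,Q_j^2,$$

where $c_i=1$ and $c$ is supported on $i$ and its predecessors. Differentiating in $Q_t$ at the unique minimizer gives $(c^\top(I-G)^{-1})_t=0$ for every $t\in T$. That is, $c\in N$.

Consequently $\operatorname{Var}(c^\top\tilde Z)=L_{ii}^2=\tilde L_{ii}^2$, so $c$ is also the minimizer in the abnormal regime. Hence $c^\top L=L_{ii}e_i^\top=c^\top\tilde L$. These $|S\setminus T|$ independent vectors span the null space in question.

(iii) We claim that, identically on $\Theta$ and for every pinned $x$,

$$\operatorname{Cov}(x,\varepsilon)=\operatorname{Cov}(\tilde x,\tilde\varepsilon). \tag{3}$$

By (ii) and a dimension count, the left null space of $\Delta$ is $N$. So row $i$ of $AL$ equals row $i$ of $\tilde A\tilde L$ for each non-target $i$. This is (3) for $x=\Phi_i$ at $\theta$, and hence everywhere.

For the sources we use the following result (Kagan, Linnik & Rao, 1973, Theorem 10.3.1). Suppose $O\xi\overset d=O'\xi'$, each source vector has independent nondegenerate coordinates, and each matrix has nonzero, pairwise nonparallel columns. Then any coordinate of $\xi'$ whose column is parallel to no column of $O$ is Gaussian.

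Write $\varepsilon=O\xi$ and $\tilde\varepsilon=UO\tilde\xi$, where

$$O=L^{-1}A^{-1}\Lambda,\qquad U=\tilde L^{-1}\tilde A^{-1}AL.$$

The columns of $O$ are nonzero and pairwise nonparallel almost everywhere. The matrix $U$ is orthogonal, because both residual vectors have identity covariance. Compatibility gives $U^jO\xi\overset d=O\xi$ for all $j$.

If $\xi_u$ is non-Gaussian, each of $O_u,UO_u,\dots,U^mO_u$ is therefore parallel to one of the $m$ columns of $O$. Two of these vectors are parallel, so $U^qO_u=O_u$ for $q=2\cdot m!$. This equation holds identically. Near a parameter with $\tilde A=A$, the matrix $U$ is close to $I$, so $I+U+\dots+U^{q-1}$ is invertible and $UO_u=O_u$. By analyticity $UO_u=O_u$ on all of $\Theta$, which is (3).

Finally, for a prefix $S$,

$$v(x\mid S)=\operatorname{Var}x-\sum_{j\in S}\operatorname{Cov}(x,\varepsilon_j)^2.$$

Applying (3) with $\tilde G=G$ and arbitrary $\tilde Q_T$ proves stability. ∎

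### A.3 The Structure of Stable Sets

Call a target $t\in An(S)$ *cut* if $t$ or one of its parents lies outside $S$.

**Lemma 2.** *Let $S$ be stable.*

*(i) A target outside $S$ has no non-target child in $An(S)$. Consequently, a shortest directed path from a target to $S$ contains only targets.*

*(ii) Every source feeding the district of a cut target in $An(S)$ is Gaussian and feeds no non-target outside $S$.*

*Proof.* Stability concerns all parameter values, so we may choose them freely. To *keep* some edges and hidden loadings means setting them to 1 and all other edges and hidden loadings to 0. All scales except the one being varied are set to 1, and all intercepts to 0.

(i) Suppose a target $t\notin S$ has a non-target child $i\in An(S)$. Keep only a path that starts with $t\to i$ and stops on first reaching $S$. If it has $\ell$ edges, then

$$v(\Phi_i\mid S)=1-\frac1{Q_t^2+\ell},$$

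contradicting stability. The consequence follows by induction along the path.

Similarly, if a non-target $i\notin S$ had a target child $t\in S$, keeping only $i\to t$ would give $v(\Phi_i\mid S)=1-1/(Q_t^2+1)$. Hence

$$\text{every parent outside }S\text{ of a target in }S\text{ is a target.} \tag{4}$$

(ii) Suppose the claim fails. Then there are nodes $w_1,\dots,w_h\in An(S)$ and sources $u_0,\dots,u_{h-1}$ such that:

- $t=w_h$ is a cut target;
- $u_l$ feeds $w_l$ and $w_{l+1}$ for $1\le l<h$;
- $u_0$ feeds $w_1$, and either is non-Gaussian or feeds a non-target $i\notin S$.

Put $x=\xi_{u_0}$ in the first case and $x=\Phi_i$ in the second.

Choose $h$ minimal. Then the nodes are distinct, and so are the sources. For $l<h$, the node $w_l$ is neither a cut target nor a non-target outside $S$, since either would shorten the sequence. Thus $w_1,\dots,w_{h-1}\in S$.

Next choose a directed path $\rho$. If $t\notin S$, take a shortest path from $t$ to $S$. If $t\in S$, take an edge $j\to t$ with $j\notin S$. In both cases $\rho$ has $\ell\ge1$ edges, and only its last node $z$ lies in $S$. By (i) and (4), all its nodes are cut targets. So $\rho$ avoids $w_1,\dots,w_{h-1}$ and $i$.

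Keep the edges of $\rho$ and the loadings named in the list above. Then $Z_{w_l}=\Phi_{w_l}$ for $l<h$, and

$$Z_z/Q_t=\Phi_t+\zeta/Q_t,$$

where $\zeta$ is the sum of the private sources of the other $\ell$ nodes of $\rho$. The remaining coordinates of $Z_S$ are independent of these variables and $x$.

The covariance matrix of $(x,Z_{w_1},\dots,Z_{w_{h-1}},Z_z/Q_t)$ is tridiagonal, with ones next to the diagonal. Of its diagonal entries $\gamma_0,\dots,\gamma_h$, only $\gamma_h=\operatorname{Var}\Phi_t+\ell/Q_t^2$ depends on $Q_t$. Successive Schur complements give $v(x\mid S)=\sigma_0$, where

$$\sigma_h=\gamma_h,\qquad \sigma_{l}=\gamma_l-1/\sigma_{l+1}.$$

The numbers $\sigma_1,\dots,\sigma_h$ are positive because $\operatorname{Cov}(Z_S)$ is positive definite. Hence $\sigma_0$ is strictly increasing in $\gamma_h$, contradicting stability. ∎

### A.4 Proof of Theorem 1

**Targets.** By Proposition 1 and Lemma 1(i), every explanation satisfies $T\subseteq T_\pi\subseteq T'$. This proves (a). The optimal orders are therefore the compatible orders of rank $s$. They have $T_\pi=T$, and they are exactly the causal orders of minimal explanations.

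An explanation has no member of $K$ among the ancestors of $Y$ exactly when one of its causal orders puts $K$ after $Y$. So (c) follows from (b), and the inclusion in (c) holds because the true system is minimal. It remains to prove (b). Write $B=K\cup Ch(K)$.

**An optimal order with $K$ after $Y$ makes $K$ removable.** Let $\emptyset=S_0\subset\dots\subset S_e$ be its prefixes through $Y$, and put $H_l=An(S_l)$. Each $S_l$ is stable and disjoint from $K$. By Lemma 2(i), all children of $K$ in $H_l$ are targets. Hence all nodes of $B\cap H_l$ are cut targets, and Lemma 2(ii) gives:

$$\text{sources feeding }D(H_l)\text{ are Gaussian and feed no non-target outside }S_l. \tag{5}$$

The $H_l$ are nested ancestral sets, so some causal order of $\mathcal G$ has all of them as prefixes. Consider a prefix $H$ of this order with $H_l\subseteq H\subseteq H_{l+1}$. Condition (1) of Definition 3 holds for $H$. For condition (2), let $w$ be the node in $S_{l+1}\setminus S_l$.

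- If $w$ is a target, all non-targets of $S_{l+1}$ lie in $S_l\subseteq H$. Since $D(H)\subseteq D(H_{l+1})$, condition (2) follows from (5) at $l+1$.
- If $w$ is a non-target, Lemma 2(i) shows that a shortest path from any target in $H_{l+1}$ to $S_{l+1}$ ends in $S_l$. So $H\setminus H_l$ consists of non-targets outside $S_l$. These nodes are not in $B$, and by (5) they are not linked to $D(H_l)$. Thus $D(H)=D(H_l)$, and condition (2) follows from (5) at $l$.

Since $Y\in H_e$, the set $K$ is removable.

**A removable $K$ can be moved behind $Y$, for every $\theta$.** Fix a causal order as in Definition 3. Let $H_w$ be its prefix ending at $w$, and put

$$H=H_Y,\qquad R=\{w\in H: w\in D(H_w)\}.$$

A non-target $w\in H$ is not in $B$, because $H_w$ is sealed. It is not linked to $D(H_w\setminus\{w\})$, because the preceding prefix is sealed. Hence $w\notin D(H_w)$, and

$$K\cap H\subseteq R\subseteq T. \tag{6}$$

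In this order $AL=\tilde A\tilde L=:C$, so $\varepsilon=C^{-1}\Phi$ and $\tilde\varepsilon=C^{-1}\tilde\Phi$. The covariance of $\Phi_{H_w}$ is block diagonal over districts. Therefore $\varepsilon_w$ combines only noises from the district of $w$ in $H_w$. Three facts follow, in both regimes.

1. For $w\in H\setminus R$, row $w$ of $E=L^{-1}=C^{-1}A$ vanishes in the columns $K$, because that district misses $B$.
2. The vector $\varepsilon_R$ involves only Gaussian sources. It is uncorrelated with $\varepsilon_{V\setminus R}$, and hence with the part of that vector built from Gaussian sources. So $\varepsilon_R$ is standard Gaussian and independent of $\varepsilon_{V\setminus R}$.
3. For a non-target $i$ and $w\in R$, we have $C_{iw}=\operatorname{Cov}(\Phi_i,\varepsilon_w)=0$. If $i$ precedes $w$, this is triangularity. Otherwise $i\notin H_w$, and $i$ shares no source with $D(H_w)$ because $H_w$ is sealed.

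Now move each $k\in K\cap H$, in turn, to the end of the block $H$ by adjacent swaps. When $k$ passes $w\notin R$, the matrix $E$ stays triangular by fact 1. When $k$ passes $w\in R$, replace the two rows by

$$E_w'=\frac{E_{kk}E_w-E_{wk}E_k}{\eta},\qquad E_k'=\frac{E_{kk}E_k+E_{wk}E_w}{\eta},\qquad \eta=\sqrt{E_{kk}^2+E_{wk}^2}.$$

This is a rotation. It gives $E'_{wk}=0$, $E'_{ww}=E_{kk}E_{ww}/\eta>0$ and $E'_{kk}=\eta>0$, so triangularity is restored. Treat $\tilde E=\tilde L^{-1}$ in the same way, with its own rotations.

The final matrices $E'$ and $\tilde E'$ are triangular in a common order that puts $K$ after $Y$. Only rows in $R$ were rotated. By fact 2, both $\varepsilon'=E'(Z-\mathbb EZ)$ and $\tilde\varepsilon'=\tilde E'(\tilde Z-\mathbb E\tilde Z)$ have the law of $\varepsilon$.

Finally, replace each non-target row of $E'$ and $\tilde E'$ by the original row of $A$. Triangularity persists, since no non-target in $H$ is a child of $K$. By fact 3, the new coordinate is $\Phi_i=\sum_{w\notin R}C_{iw}\varepsilon'_w$, with the same coefficients in both regimes. The two noise vectors thus still have the same law.

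We have obtained an explanation with targets contained in $T$ and with $K$ after $Y$. For almost every $\theta$ it is minimal, by (a). ∎

**Proof of Corollary 1.** Take $K=\{k\}$.

(i) All districts are singletons, so $H$ is sealed exactly when $B\cap H$ consists of targets with Gaussian noise. This property passes to ancestral subsets, so it suffices to test $H=An(Y)$.

(ii) In any causal order, $H_Y\supseteq An(Y)$. The first two conditions prevent $H_Y$ from being sealed. The third gives $Y\in R$, contradicting (6).

(iii) Deleting a hidden source can only shrink $D(H)$, so sealed sets remain sealed. ∎

### A.5 Proofs of Theorems 2 and 3

**Proof of Theorem 2.** Sample means and covariances have error $O_P(n^{-1/2})$. Cholesky factorization is smooth and singular values are Lipschitz, so the same rate holds for all matrix quantities used.

The empirical characteristic function of the true residuals has mean squared error at most $1/n$ at every $t$. Substituting the estimated residuals changes it by at most $|t|$ times their average error, which is $|t|\,O_P(n^{-1/2})$. So the compatibility distance also has error $O_P(n^{-1/2})$. Its population value vanishes exactly for compatible orders.

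Each of the finitely many zero tests is therefore correct with probability tending to one. Theorems 1 and 3 identify the population output. ∎

**Proof of Theorem 3.** *Algorithm 1.* By Lemma 1(i), appending a target always raises the rank. Every successful list thus contains $T$. No run succeeds for $j<s$, and at most $s!$ runs succeed for $j=s$, each with rank $s$.

Fix an optimal $\pi$, put $M=M_\pi$, and let $\tau$ list $T$ in the order $\pi$. By Lemma 1(ii), $a^\top M=a^\top$ for all $a\in N$. We show by induction that, in the run for $\tau$, the row of $M$ at each placed node is supported on that node and earlier placed nodes. Let $S$ be the current prefix.

Suppose a non-target $i$ is appended without raising the rank. By Lemma 1(ii), some $a\in N$ is supported on $S\cup\{i\}$ and has $a_i\ne0$. Then $a^\top M=a^\top$ gives the claim for row $i$.

Otherwise, let $w$ be the first node of $\pi$ outside $S$. Row $w$ of $M$ is supported on $S\cup\{w\}$. By uniqueness of Cholesky factors, the corresponding block of $M$ is the cross-regression matrix of this prefix. If $w$ were a non-target, the vector $a_w$ from Section A.1 would show that $w$ can be appended without raising the rank. So $w$ is the next member of $\tau$, and the induction continues.

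The run thus succeeds and produces $M$. Rank and compatibility depend on an order only through its cross-regression matrix, and the orders with matrix $M$ are the causal orders of its graph. A node precedes $Y$ in all of them exactly when it has a directed path to $Y$. This proves correctness. There are $d^{s+O(1)}$ runs, each of polynomial cost.

*Algorithm 2.* Each permitted deletion leaves a sealed set. So a positive answer, read backward, gives the order required by Definition 3.

Conversely, suppose such an order exists. Since $D$ is monotone and $H_Y$ is sealed, Step 1 stays inside $H_Y$ and ends at a sealed set. In any nonempty ancestral $H\subseteq H_Y$, the last node $w$ in that order has no child in $H$. If $w\in D(H)$, then $w\in D(H_w)$, so $w$ is a target by (6). Hence Step 3 never gets stuck. Each loop has at most $d$ iterations. ∎
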